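# How Large Must the Active Set of an Interior Point Method Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tits's interior point method for linear programming computes each search direction from the few constraints that are nearest to being active. Its convergence was proved under a nondegeneracy assumption. We ask how many constraints must be kept when that assumption is dropped.

For a polytope given by its facets, the answer is the largest number $\delta$ of facets through a vertex. If at least $\delta$ constraints are kept, the iterates converge to a solution. This holds for the original step rule when the rows are in general position, as Tits assumes, and for arbitrary rows after a small safeguard on the step. If only $M<\delta$ are kept, every vertex on more than $M$ facets is a trap: for an open set of objectives and row scalings the vertex is not optimal, yet it attracts an open set of starting points. The trap can be made to withstand all multiplier updates of a given bounded ratio and all steps up to a given fraction of the way to the boundary.

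## 1 Introduction and Algorithm Statement

We are concerned with the linear program

$$(P)\qquad \text{minimize } \langle c,x\rangle\quad\text{s.t. } Ax\le b,\quad x\in\mathbb R^n,$$

where $A$ has rows $a_1,\dots,a_m$ and $m$ may be much larger than $n$. Write $s_i(x)=b_i-a_ix$ for the slacks, $S$ for the feasible set, $S^0$ for the strictly feasible set, and $I(x)=\{i:s_i(x)=0\}$. Let

$$\delta=\max_{x\in S}|I(x)|.$$

Tits [1] modified the affine scaling iteration of [2] so that it uses only the $n$ constraints with smallest slack. He proved convergence when the constraints active at each feasible point are linearly independent, which forces $\delta=n$. He expected that his assumptions could be weakened, perhaps at the price of a larger active set. Later work [3, 4, 5, 6] introduced active sets of size $M\ge n$, predictor-corrector steps and regularization. To our knowledge all these analyses retain linear independence, at least at stationary points. Methods that do without it, such as [7, 8], rely on centering and on other selection rules.

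Here we determine the price exactly. The size required by the iteration of [1] is governed by $\delta$, and $\delta$ can be far larger than $n$. It equals $m/2$ for the cross-polytope and $m-1$ for a pyramid.

The following is assumed throughout.

**Assumption A1.** $A$ has rank $n$, $c\neq0$, $S^0\ne\emptyset$, and $\langle c,\cdot\rangle$ is bounded below on $S$.

The next assumption is A2′ of [1]. It permits degenerate vertices, and it is in force only where we say so.

**Assumption GP.** Any $n$ rows of $A$ are linearly independent.

Fix $M$ with $n\le M\le m$. List the constraints by increasing slack at $x$, breaking ties arbitrarily. Let $\Omega_M(x)$ be the shortest initial segment of the list that has at least $M$ elements and rank $n$. Under GP it consists of the $M$ nearest constraints.

**Iteration IPAS($M$).**

*Parameters.* $\beta\in(0,1)$, $\lambda_{\max}>0$.

*Data.* $x\in S^0$, $\lambda\in\mathbb R^m$ with $\lambda>0$, and $\Omega=\Omega_M(x)$.

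*Step 1.* Let $\Delta x$ minimize

$$\langle c,d\rangle+\frac12\sum_{i\in\Omega}\lambda_i\frac{(a_id)^2}{s_i(x)}.\tag{1}$$

For all $i$ define the *rate* $\eta_i=a_i\Delta x/s_i(x)$. Set $\bar\lambda_i=\lambda_i\eta_i$ for $i\in\Omega$ and $\bar\lambda_i=0$ otherwise.

*Step 2.* (i) Let $\bar t\in(0,\infty]$ be the largest feasible step along $\Delta x$. Set

$$t=\min\{1,\max\{\beta\bar t,\ \bar t-\|\Delta x\|\}\},\qquad x^+=x+t\Delta x.$$

(ii) If $\bar\lambda_i<-s_i(x)$ for some $i$, *keep* the multipliers: $\lambda^+=\lambda$. Otherwise *update* them: $\lambda_i^+=\min\{\lambda_{\max},\max\{\bar\lambda_i,\|\Delta x\|^2\}\}$ for all $i$. □

Step 1 is equivalent to the linear system of [1], and it gives

$$c+A^T\bar\lambda=0,\qquad s_i(x+t\Delta x)=(1-t\eta_i)\,s_i(x).\tag{2}$$

By the *safeguarded* iteration we mean the one that uses $t=\min\{1,\beta\bar t\}$ whenever the multipliers are kept. A *row scaling* replaces each $(a_i,b_i)$ by $(\sigma_ia_i,\sigma_ib_i)$ with $\sigma_i>0$. It leaves $S$ unchanged.

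**Theorem 1.1** *Let $S$ be a full-dimensional polytope, described by one inequality per facet. Suppose that GP holds or that the iteration is safeguarded. Then the following are equivalent.*

*(a) $M\ge\delta$.*

*(b) For every $c\ne0$, every row scaling and all initial data, the iterates of IPAS($M$) converge to a solution of (P).*

*The implication (b) ⇒ (a) needs neither GP nor the safeguard.*

For $M=n$, this says that the nondegeneracy assumption of [1] is necessary on every polytope: (b) holds only on the simple ones. For $M=m$, it removes nondegeneracy from the convergence theory of the unreduced iteration.

Under GP, the convergence result allows steps that go asymptotically all the way to the boundary. Dikin's scaling, with weights $s_i^{-2}$, behaves differently. It converges on degenerate problems for step fractions up to $2/3$ [9] but can fail for longer ones [10]. Other exponents are studied in [11].

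We take from [9] the idea of studying a degenerate limit through a cross-section of its cone. The connection between weights $s_i^{-1}$ and replicator dynamics appears in [12]. The failure below $\delta$ is an interior counterpart of the jamming of feasible direction methods [13].

## 2 Convergence Analysis

We shall often use two classical bounds, due to Dikin [14] and to Tseng and Luo [15]. A proof is included in the appendix.

**Lemma 2.1** *Let $B$ have full column rank, let $D$ be positive diagonal, and let $d=-(B^TDB)^{-1}f$. Then*

$$\|DBd\|\le C_1\|f\|,\qquad \|d\|\le -C_2\langle f,d\rangle,$$

*where $C_1$ depends only on $B$, and $C_2$ only on $B$ and $f$.*

### 2.1 Global Convergence when $M\ge\delta$

In this subsection $M\ge\delta$. The set $S$ may be unbounded and its description redundant, and $\Omega^k$ may be any superset of $\Omega_M(x^k)$. The index $k$ counts iterations.

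**Lemma 2.2** *The sequences $\lambda^k$ and $\bar\lambda^k$ are bounded, $x^k$ converges to some $x^*$, and $I:=I(x^*)\subset\Omega^k$ for large $k$. If the components of $\lambda^k$ are bounded away from zero, then $\eta^k$ is bounded, $\inf_kt_k>0$ and $\sum_k\|\Delta x^k\|<\infty$.*

*Proof.* The sequence $\lambda^k$ is bounded by construction. There are finitely many possible active sets, so Lemma 2.1 bounds $\bar\lambda^k$ and gives

$$\|x^{k+1}-x^k\|\le C\langle c,x^k-x^{k+1}\rangle.$$

Hence $\sum t_k\|\Delta x^k\|<\infty$ and $x^k$ converges. For large $k$ the constraints in $I$ are the $|I|\le M$ nearest.

Suppose that $\lambda^k$ is bounded away from zero. Then

$$-\langle c,\Delta x^k\rangle=\sum_{i\in\Omega^k}s_i(x^k)(\bar\lambda_i^k)^2/\lambda_i^k$$

is bounded, and so is $\Delta x^k$. The rates are bounded for $i\in I$ because eventually $\eta_i^k=\bar\lambda_i^k/\lambda_i^k$. They are bounded for $i\notin I$ because those slacks stay away from zero. By (2), $\bar t_k$ and $t_k$ are bounded away from zero, and the last claim follows. □

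**Lemma 2.3** *If the multipliers are updated infinitely often, then $x^*$ solves (P).*

*Proof.* Suppose that $\|\Delta x^k\|$ were bounded away from zero on the updating iterations. Then $\lambda^k$ would be bounded away from zero, and Lemma 2.2 would give $\Delta x^k\to0$, a contradiction.

So along some sequence of updating iterations, $\Delta x^k\to0$ and $\bar\lambda^k\to\lambda^*$. For $i\notin I$ we have $\eta_i^k\to0$, so $\lambda_i^*=0$. For $i\in I$ we have $\bar\lambda_i^k\ge-s_i(x^k)\to0$. Together with (2), these are the optimality conditions. □

There remains the case in which $\lambda^k$ is eventually constant. At a degenerate limit the multiplier is not unique, so $\bar\lambda^k$ might oscillate, with a different negative component each time. The following key result, proved in the appendix, excludes this.

**Proposition 2.4** *Let $V$ be a subspace of $\mathbb R^N$ and let $\lambda\in\mathbb R^N$ be positive. Let $s^k\in V$ be positive vectors with*

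$$s_i^{k+1}=(1-t_k\eta_i^k)\,s_i^k,$$

*where $\eta^k$ is bounded and $\inf t_k>0$. Suppose that, for each $v\in V$, the sequence $\sum_i\lambda_i\eta_i^kv_i$ differs from a constant by an absolutely summable sequence. Then $\eta^k$ converges in each of the following cases.*

*(a) The $t_k$ are bounded and the factors $1-t_k\eta_i^k$ are bounded away from zero.*

*(b) For each nonzero $p\in V$, the only vector of $V^\perp$ that vanishes on the support of $p$ is zero.*

**Theorem 2.5** *Let $M\ge\delta$, and suppose that GP holds or that the iteration is safeguarded. Then $x^k$ converges to a solution of (P).*

*Proof.* By Lemma 2.3 we may discard finitely many iterations and assume that $\lambda^k=\lambda$ and $I\subset\Omega^k$ for all $k$. By Lemma 2.2, $\sum_k|\bar\lambda_i^k|<\infty$ for $i\notin I$. Since $c\ne0$, it follows from (2) that $I\ne\emptyset$.

Let $V$ be the range of $A_I$. It contains $s_I(x^k)=A_I(x^*-x^k)$. For $v=A_Ih$,

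$$\sum_{i\in I}\lambda_i\eta_i^kv_i=-\langle c,h\rangle-\sum_{i\notin I}\bar\lambda_i^k\,a_ih,$$

so the summability hypothesis of Proposition 2.4 holds.

With the safeguard, the factors are at least $1-\beta$, which is case (a). Under GP, at most $n-1$ rows annihilate a given $h\ne0$, and these rows are independent. Since $V^\perp=\ker A_I^T$, this is case (b).

Thus $\eta_I^k$ converges. If $\eta_i^k$ had a negative limit for some $i\in I$, then $s_i(x^k)$ would eventually increase, whereas it tends to zero. So $\bar\lambda^k$ converges to a nonnegative vector supported on $I$, and $x^*$ is optimal by (2). □

### 2.2 Failure of Convergence when $M<\delta$

The mechanism is easiest to see at the apex of a four-sided pyramid, with slacks

$$s_1=x_1,\quad s_2=x_2,\quad s_3=x_1+x_2-x_3,\quad s_4=x_3$$

and objective

$$s_2+s_3-\varepsilon^2s_4\;=\;-s_1+2s_3+(1-\varepsilon^2)s_4 .$$

The apex is not optimal, since the objective decreases along the edge $(1,0,1)$. Scale rows 3 and 4 by $\varepsilon$ and $\varepsilon^2$, and take $M=3$ and unit multipliers. Near the apex, the active set omits whichever of $s_1,s_2$ is larger.

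When $s_1$ is omitted, $\eta_4=-1$, and the iterate moves slowly away from facet 4, as it should. When $s_2$ is omitted, $\eta_4\approx\varepsilon^{-2}$, and it is driven back much faster.

To reproduce this at an arbitrary degenerate vertex, we need the following lemma, proved in the appendix.

**Lemma 2.6** *Let $K$ be a pointed $n$-dimensional polyhedral cone with more than $n$ facets. Then $K$ has extreme rays $r_1,r_2,r_3$ in a common three-dimensional face $G$, with $r_1,r_2$ spanning a two-dimensional face, and three facets whose slacks have these signs:*

| | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| $s_1$ | 0 | + | + |
| $s_2$ | + | 0 | 0 |
| $s_3$ | + | + | 0 |

The next theorem concerns Step 1 only. The step size and the multipliers may be chosen afresh at each iteration.

**Theorem 2.7** *Let $S$ be a full-dimensional polytope described by its facets, and let $\hat x$ be a vertex on more than $M$ facets. Let $R\ge1$ and $\beta\in(0,1)$; under GP, $\beta=1$ is also allowed. There are nonempty open sets of objectives $c$ and of row scalings $\sigma$, and a nonempty open set $T\subset S^0$, such that the following hold for all these $c$ and $\sigma$.*

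*(i) $\hat x$ is not optimal, and $\langle c,x\rangle>\langle c,\hat x\rangle$ on $T$.*

*(ii) If $x\in T$ and $\max_i\lambda_i\le R\min_i\lambda_i$, then $x+t\Delta x\in T$ for every $t\in(0,\bar t)$ with $t\le\beta\bar t$.*

*(iii) For such $x$ and $\lambda$, $\min_i\bar\lambda_i\le-\alpha$, where $\alpha>0$ does not depend on $R$.*

*Proof.* **Coordinates.** Put $\hat x=0$ and $I=I(0)$, so that $s_i$ is a linear form for $i\in I$. In this proof $s_i$ denotes the slack before scaling. Apply Lemma 2.6 to the cone at $\hat x$.

Let $U$ be the set of $j\in I$ with $s_j(r_1)=s_j(r_2)=0$. These forms have rank $n-2$. Let $u\in\mathbb R^{n-2}$ list the values of $n-2$ independent ones. Then $(s_1,s_2,u)$ is a coordinate system.

For $j\in I\setminus U$, the coefficients of $s_1$ and $s_2$ in $s_j$ are nonnegative and not both zero. For $j=3$ both are positive. Under GP both are positive for every $j\in I\setminus(U\cup\{1,2\})$, because only $n-1$ forms can vanish at $r_1$ or at $r_2$. Normalize rows 1 and 2 so that

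$$W:=s_1+s_2=s_3+\kappa(u)\tag{3}$$

for a linear form $\kappa$. Evaluation at $r_3$ gives $\kappa(r_3)>0$.

**The transverse problem.** Let $K_U=\{u:s_j(u)\ge0,\ j\in U\}$, a pointed cone. Let $\pi$ be the sum of the forms $s_j$ that vanish on $G$. On $K_U$, the form $\pi$ is nonnegative and vanishes only on the ray through $u(r_3)$. So for all large $L$, the form

$$\ell=L\pi+\kappa$$

is positive on $K_U\setminus\{0\}$.

For $u$ interior to $K_U$, positive weights $\omega_j$ and a linear form $f$, let $d[f]$ minimize $f(v)+\frac12Q(v)$, where

$$Q(v)=\sum_{j\in U}\omega_j\,s_j(v)^2/s_j(u).$$

By Lemma 2.1, $|\kappa(d[\pi])|\le-C\pi(d[\pi])$, with $C$ independent of $u$ and $\omega$. Fix $L\ge C$, large enough for $\ell$ to be positive as above. Then

$$\ell(d[\pi])\le0.\tag{4}$$

From now on $\omega_j\in[1,2R]$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $A,b,R,\beta$ but on nothing else. We have

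$$\|d[f]\|\le C\|f\|\,\ell(u),\qquad -\ell(d[\ell])\ge \ell(u)/C.\tag{5}$$

The first bound holds because $Q(v)\ge\|v\|^2/(C\ell(u))$. For the second, note that

$$-\ell(d[\ell])=\max_{v\ne0}\frac{\ell(v)^2}{Q(v)}\ge\frac{\ell(u)^2}{Q(u)},\qquad Q(u)=O(\ell(u)).$$

**The data.** Let $\varepsilon>0$ be small. Take any $c$ within distance $\varepsilon^4$ of the form

$$c^0=s_2+s_3+L\pi-\varepsilon^2\ell=-s_1+2s_3+(1-\varepsilon^2)\ell.\tag{6}$$

The two expressions agree by (3).

Since $|I|>M$, we can choose a set $P\subset I\setminus(U\cup\{1,2,3\})$ of $\max\{0,M-2-|U|\}$ constraints. They serve only to fill the active set. Take any scaling with $\sigma_j^0<\sigma_j<2\sigma_j^0$, where

| $j$ | $1,2$, or not in $I$ | $3$ | in $U$ | in $P$ | rest of $I$ |
|---|---|---|---|---|---|
| $\sigma_j^0$ | $1$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^6$ | $1/\varepsilon$ |

With $\gamma=(1-\beta)/3$, define

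$$T=\{x\in S^0:\ W<\varepsilon^2,\ \ s_1>\gamma W,\ \ s_2>\gamma W,\ \ \ell\,W<\varepsilon^2s_2^2\}.$$

This set is open. It contains every point of $S^0$ close enough to a point with $u=0$ and $s_1=s_2$ small and positive, so it is nonempty.

On $T$ we have $\|u\|=O(\ell)$, $\ell<\varepsilon^2W$ and $\|x\|=O(W)$. Also $s_j=\Theta(W)$ for $j\in I\setminus(U\cup\{1,2\})$. This last estimate is the only one that needs either $\gamma>0$ or GP. Claim (i) now follows from

$$\langle c,r_3\rangle=-\varepsilon^2\kappa(r_3)+O(\varepsilon^4)<0,\qquad \langle c,x\rangle\ge W-O(\varepsilon^2W)>0.$$

**The active set.** Let $x\in T$. The larger of $\sigma_1s_1$ and $\sigma_2s_2$ lies in $[W/2,2W]$. The scaled slacks of $U\cup P$ are $O(\varepsilon^4W)$, that of constraint 3 is $\Theta(\varepsilon W)$, and those of the constraints not yet mentioned exceed $2W$. Therefore

$$\Omega_M(x)=U\cup P\cup\{3,i\},$$

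where $i$ is whichever of $1,2$ comes first in the list. Indeed, this set has rank $n$ and at least $M$ elements. If $P\ne\emptyset$ it has exactly $M$. If $P=\emptyset$, both $3$ and $i$ are needed to reach rank $n$, and all of $U$ precedes $3$.

Call this situation *mode $i$*, and let $i'$ be the other index in $\{1,2\}$. Then $s_i\le2s_{i'}$, so $s_{i'}\ge W/3$.

**The direction.** Multiplying $\lambda$ by a constant only rescales $\Delta x$, so assume $\lambda_j\in[1,R]$. The terms of (1) indexed by $U\cup\{3,i\}$ are together at least $\varepsilon^2\|d\|^2/(CW)$. Hence

$$\|\Delta x\|=O(W/\varepsilon^2).\tag{7}$$

The optimality condition for (1) is the identity of linear forms

$$\sum_{j\in\Omega}\lambda_j\sigma_j\eta_j\,s_j=c.$$

By (7), its terms with $j\in P$ are $O(\varepsilon^4)$. So $\Delta x$ also minimizes (1) with $P$ deleted and $c$ replaced by $c^0+O(\varepsilon^4)$. That problem separates in the coordinates $(s_i,s_3,u)$.

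Put $\omega_j=\lambda_j\sigma_j/\varepsilon^2$. By (6), $\Delta u=\varepsilon^{-2}d[f]$, and up to errors $O(\varepsilon^4)$:

| | $\lambda_i\sigma_i\eta_i$ | $\lambda_3\sigma_3\eta_3$ | $f$ |
|---|---|---|---|
| mode 1 | $-1$ | $2$ | $(1-\varepsilon^2)\ell$ |
| mode 2 | $1$ | $1$ | $L\pi-\varepsilon^2\ell$ |

Define $\eta_W=-W(\Delta x)/W(x)$ and $\eta_\ell=-\ell(\Delta u)/\ell(u)$. By (5), $\|\Delta u\|=O(W)$. Hence (3) gives, in both modes,

$$|\eta_i|\le2,\qquad 0<\eta_W=\Theta(1/\varepsilon),\qquad \eta_{i'}=O(1/\varepsilon).\tag{8}$$

By (4), (5) and the linearity of $d[\cdot]$,

$$\eta_\ell\ge\frac1{C\varepsilon^2}\ \text{ in mode 1},\qquad \eta_\ell\ge-C\ \text{ in mode 2}.\tag{9}$$

**Invariance.** The new point lies in $S^0$, and $W$ decreases. The ratio $s_i/W$ increases, since $\eta_i<\eta_W$. The new value of $s_{i'}$ is at least $(1-\beta)s_{i'}\ge\gamma W$. So the first three inequalities that define $T$ are preserved.

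The quantity $\ell W/s_2^2$ is multiplied by

$$\frac{(1-t\eta_\ell)(1-t\eta_W)}{(1-t\eta_2)^2},$$

where all factors are positive. The denominator is at least $1-2t\eta_2$. We bound the numerator using (8) and (9), with $\varepsilon$ small.

- In mode 1 it is at most $1-t\eta_\ell\le1-2t\eta_2$.
- In mode 2 it is at most $(1+Ct)(1-t\eta_W)\le1-t(\eta_W-C)\le1-4t\le1-2t\eta_2$.

This proves (ii).

**The negative multiplier.** In mode 1, $\bar\lambda_1\le-1/4$. In mode 2, evaluate $\sum_{j\in U}\bar\lambda_j\sigma_js_j=f$ at $r_3$. The right side is at most $-\varepsilon^2\kappa(r_3)/2$, and $\sigma_j<2\varepsilon^2$. Thus

$$\min_{j\in U}\bar\lambda_j\le-\frac{\kappa(r_3)}{4\sum_{j\in U}s_j(r_3)}.$$

Neither bound involves $R$, which proves (iii). □

**Corollary 2.8** *Let $S$ and $\hat x$ be as in Theorem 2.7, and let $\lambda^0>0$ be arbitrary. For a nonempty open set of objectives, row scalings and starting points, $\hat x$ is not optimal and the iterates of IPAS($M$), safeguarded or not, converge to $\hat x$.*

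*Proof.* Apply Theorem 2.7 with the parameter $\beta$ of the iteration and $R=\max_i\lambda_i^0/\min_i\lambda_i^0$. For $\lambda=\lambda^0$, all rates are bounded uniformly over $T$ and over the objectives and scalings of the theorem. For constraints in $\Omega$ this follows from Lemma 2.1, and for the others from (7).

Replacing $c$ by $\rho c$ multiplies $\Delta x$, the rates and $\bar\lambda$ by $\rho$. For small $\rho>0$ we therefore have $\beta\bar t\ge1$ on $T$, and both step rules give $t=1$.

Start in $T$ with $W$ so small that, at all points of $T$ with no larger $W$, the scaled slacks indexed by $I$ are below $\rho\alpha$. By (ii) and (iii), the iterates stay in $T$ and the multipliers are always kept. By (8), $W(x^k)$ decreases geometrically, so $x^k\to\hat x$. □

Theorem 1.1 follows from Theorem 2.5 and Corollary 2.8.

**Remark 1.** The trap does not depend on freezing the multipliers. The affine scaling method of [3] updates them at every iteration, keeping each between $\min\{\underline\lambda,\|\bar\lambda_-\|^2\}$ and $\lambda_{\max}$. Here $\underline\lambda>0$ is a parameter and $\bar\lambda_-$ is the negative part of $\bar\lambda$. By (iii), such updates have a ratio bound that can be fixed before $T$ is chosen. So under GP that method, run with exactly the $M$ nearest constraints, is trapped too.

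**Remark 2.** Normalizing the rows does not by itself prevent failure. In the pyramid, substitute $x_3=z/\varepsilon$. In the coordinates $(x_1,x_2,z)$, the Euclidean distances to facets 3 and 4 are $\varepsilon s_3/\sqrt{1+2\varepsilon^2}$ and $\varepsilon s_4$. Unit normals thus give the same active sets on $T$. A suitable $\lambda^0$ gives the same products $\lambda_j\sigma_j$, and hence the same directions.

## 3 Conclusion

On a polytope given by its facets, the active set of Iteration IPAS must be able to hold all the facets through any vertex, if convergence is to be guaranteed for every objective and row scaling. Under general position, or with the safeguarded step, that size is also enough.

We have not decided whether the safeguard is needed in the absence of general position, and we prove no rate of convergence to degenerate solutions. The lower bound does not cover weights of unbounded ratio, such as Dikin's, or directions with a centering term, such as those of [4, 6]. For steps limited to a fixed fraction, it shows that a method keeping fewer than $\delta$ nearest constraints must depart from (1) or from multipliers of bounded ratio.

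## 4 Appendix: Some Proofs

**Proof of Lemma 2.1.** Let $B$ have rows $b_i$ and $r$ columns. For a set $J$ of $r-1$ rows, define $v_J$ by $\langle v_J,z\rangle=\det[B_J;z^T]$, and put $D_J=\prod_{i\in J}D_i$. Let $H=B^TDB$. The Cauchy–Binet formula gives

$$z^T\operatorname{adj}(H)z=\det(H+zz^T)-\det H=\sum_JD_J\langle v_J,z\rangle^2 .$$

Hence

$$d=-\frac1{\det H}\sum_JD_J\langle v_J,f\rangle v_J,\qquad -\langle f,d\rangle=\frac1{\det H}\sum_JD_J\langle v_J,f\rangle^2 .$$

The second bound of the lemma follows, with $C_2$ the largest ratio $\|v_J\|/|\langle v_J,f\rangle|$ having nonzero denominator. (It is trivial if $f=0$.)

If $b_iv_J\ne0$, Cauchy–Binet also gives $\det H\ge D_iD_J(b_iv_J)^2$. So the term indexed by $J$ contributes at most $|\langle v_J,f\rangle|/|b_iv_J|$ to $|D_ib_id|$. This gives the first bound. □

**Proof of Proposition 2.4.** By hypothesis there are $q,e^k\in V$ with $\sum\|e^k\|<\infty$ and

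$$\sum_i\lambda_i\eta_i^kv_i=\langle q+e^k,v\rangle\qquad(v\in V).\tag{10}$$

Pass to a cross-section by setting

$$p^k=\frac{s^k}{\langle\lambda,s^k\rangle},\qquad \mu_k=\sum_i\lambda_ip_i^k\eta_i^k,\qquad \zeta_i^k=\eta_i^k-\mu_k,\qquad \tau_k=\frac{t_k}{1-t_k\mu_k}.$$

The number $1-t_k\mu_k$ is an average of the factors $1-t_k\eta_i^k$, so it is positive. Since $1/\tau_k=1/t_k-\mu_k$ is bounded above, $\inf\tau_k>0$. The normalized vectors obey a recursion of the same form as before:

$$p_i^{k+1}=\frac{1-t_k\eta_i^k}{1-t_k\mu_k}\,p_i^k=(1-\tau_k\zeta_i^k)\,p_i^k.\tag{11}$$

Apply (10) to $v=p^k-p^{k+1}$ and use $\sum_i\lambda_ip_i^k\zeta_i^k=0$. This gives

$$\langle q+e^k,p^k-p^{k+1}\rangle=\tau_k\sum_i\lambda_ip_i^k(\zeta_i^k)^2,$$

which is the variance identity of replicator dynamics. Since $p^k$ is bounded, summation yields

$$\sum_k\tau_k\sum_i\lambda_ip_i^k(\zeta_i^k)^2<\infty.\tag{12}$$

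*Case (b).* Let $p\in V$ satisfy $p\ge0$ and $\langle\lambda,p\rangle=1$. Call $\eta$ *compatible* with $p$ if it is constant on the support of $p$ and $\sum_i\lambda_i\eta_iv_i=\langle q,v\rangle$ for all $v\in V$. Taking $v=p$ shows that the constant is $\langle q,p\rangle$.

If $\eta$ and $\eta'$ are both compatible with $p$, then $(\lambda_i(\eta_i-\eta_i'))_i$ lies in $V^\perp$ and vanishes on the support of $p$. So $\eta=\eta'$. Thus each support admits at most one compatible vector.

By (10) and (12), if $(p,\eta)$ is a limit point of $(p^k,\eta^k)$, then $\eta$ is compatible with $p$. Hence $\eta^k$ has finitely many limit points.

Now take a subsequence on which

$$(p^k,\eta^k,p^{k+1},\eta^{k+1})\to(p,\eta,p',\eta').$$

Suppose that $\eta_i\ne\langle q,p\rangle$. Then $p_i=0$, and $\zeta_i^k$ has a nonzero limit on the subsequence. By (12),

$$|p_i^{k+1}-p_i^k|=\tau_kp_i^k|\zeta_i^k|\to0$$

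there, so $p_i'=0$. Therefore $\eta$ is compatible with $p'$ too, and $\eta'=\eta$.

It follows that $\eta^{k+1}-\eta^k\to0$. A bounded sequence with this property and with finitely many limit points converges.

*Case (a).* We use induction on $N$. In this case $\tau_k$ is bounded, and the factors in (11) are bounded away from zero. Let $V_0=\{v\in V:\langle\lambda,v\rangle=0\}$. By (10),

$$\sum_i\lambda_i\zeta_i^kv_i=\langle q+e^k,v\rangle\qquad(v\in V_0).\tag{13}$$

The vector $d^k=(p^{k+1}-p^k)/\tau_k$ lies in $V_0$ and has components $-p_i^k\zeta_i^k$. So (13) says that $d^k$ minimizes

$$\langle q+e^k,d\rangle+\frac12\sum_i\lambda_id_i^2/p_i^k$$

over $V_0$. The minimizer is linear in $q+e^k$. The part due to $e^k$ is $O(\|e^k\|)$, since $p^k$ is bounded. Lemma 2.1, applied in a basis of $V_0$, controls the part due to $q$. We obtain

$$\|d^k\|\le-C\langle q,d^k\rangle+C'\|e^k\|.$$

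Multiplying by $\tau_k$ and summing gives $\sum\|p^{k+1}-p^k\|<\infty$, and so also $\sum\|d^k\|<\infty$.

Thus $p^k\to p^*\ne0$ and $\mu_k\to\langle q,p^*\rangle$. Let $J=\{i:p_i^*=0\}$, so that $|J|<N$. For $i\notin J$ we have $\sum_k|\zeta_i^k|<\infty$. If $J$ is empty, as it must be when $N=1$, the proof is complete.

Otherwise, let $V_J$ be the projection of $V$ onto the coordinates in $J$. It is also the projection of $V_0$, because $v$ and $v-\langle\lambda,v\rangle p^*$ agree on $J$. By (13), for each $v\in V_J$ the sequence $\sum_{i\in J}\lambda_i\zeta_i^kv_i$ differs from a constant by an absolutely summable sequence.

In view of (11), the induction hypothesis applies to $V_J$, $p_J^k$, $\zeta_J^k$ and $\tau_k$. So $\zeta_J^k$ converges, and therefore so does $\eta^k$. □

**Proof of Lemma 2.6.** We use standard facts about polytopes; see [16]. A bounded cross-section of $K$ is a polytope of dimension $n-1$ with more than $n$ facets, so it is not a simplex. Let $F$ be a face of it that is not a simplex and has least dimension. Then $\dim F\ge2$. Each facet of $F$ is the zero set in $F$ of one of the slacks, so it suffices to find the required vertices and facets within $F$.

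Suppose that $\dim F=2$. Then $F$ has at least four vertices. Take consecutive vertices $r_0,\dots,r_4$, where possibly $r_4=r_0$. The sides $r_0r_1$, $r_2r_3$ and $r_3r_4$ serve as facets 1, 2 and 3.

Suppose that $\dim F\ge3$. By minimality $F$ is simplicial, so its polar $F^*$ is simple and is not a simplex. The graph of $F^*$ is therefore not complete, and it contains a path of two edges with nonadjacent ends. These edges span a 2-face that is not a triangle.

Take a 3-face containing this 2-face, and a vertex $z$ of the 2-face. The 3-face is simple and is not a tetrahedron. No two of its triangles share an edge, since otherwise their two remaining vertices would disconnect its graph. Hence at least two of its three 2-faces at $z$ are not triangles. Label its edges at $z$ as $e_1,e_2,e_3$, so that these two 2-faces are spanned by $e_1,e_2$ and by $e_2,e_3$.

Let $H_j$ be the facet of $F^*$ through $z$ that does not contain $e_j$. We find three vertices of $F^*$ as follows.

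1. The face spanned by $e_2,e_3$ has a vertex on neither edge. It lies on $H_1$, but not on $H_2$ or $H_3$.
2. The other end of $e_1$ lies on $H_2$ and $H_3$, but not on $H_1$.
3. The face spanned by $e_1,e_2$ has a vertex on neither edge. It lies on $H_3$, but not on $H_1$ or $H_2$.

By polarity, $H_1,H_2,H_3$ correspond to vertices $r_1,r_2,r_3$ of a simplex facet of $F$, and so they span a triangular face. The three vertices just found correspond to facets 1, 2 and 3, with the required signs. □
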